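\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Can}{\mathcal C}
\newcommand{\Zi}{Z_{\mathrm{inj}}}
\newcommand{\Zs}{Z_{\mathrm{str}}}
\DeclareMathOperator{\ran}{ran}

\title{Two obstructions to injective monotones for $G_\delta$ preorders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hack, Braun and Gottwald showed that a countable multi-utility is sufficient, but not necessary, for a preorder to have an injective monotone. We give a necessary and sufficient condition for $G_\delta$ preorders on Polish spaces, which also covers Borel preorders whose upper contour sets are $G_\delta$. Such a preorder has an injective monotone if and only if it contains neither of two explicit orders, and a strict monotone if and only if each of its chains has a utility function. In both cases the monotone can be chosen Borel. Both criteria fail for $F_\sigma$ orders. As a consequence, the existence of injective and of strict monotones is decidable for semialgebraic preorders given with rational coefficients. We also show that trumping on a finite set always has an injective monotone, although it has no countable multi-utility once there are four or more outcomes.
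\end{abstract}

\section{Introduction}

A \emph{monotone} on a preordered space $(X,\preceq)$ is a function $u:X\to\R$ such that $x\preceq y$ implies $u(x)\le u(y)$. Write $x\sim y$ if $x\preceq y\preceq x$, and $x\prec y$ if $x\preceq y$ and $x\not\sim y$. A monotone is \emph{strict} if $x\prec y$ implies $u(x)<u(y)$, and \emph{injective} if $u(x)=u(y)$ implies $x\sim y$. A family of monotones is a \emph{multi-utility} if $x\preceq y$ holds whenever $u(x)\le u(y)$ for all its members, and a \emph{utility function} is a monotone that forms a multi-utility by itself.

Injective monotones were introduced by Hack, Braun and Gottwald \cite{HBG}. Their main result is that a countable multi-utility yields an injective monotone, and that the converse is false \cite[Propositions 5 and 8]{HBG}. They also characterize injective monotones by countable separating families of increasing sets, and Covington and Miller \cite[Theorem 3.3]{CM} give the Borel version of that characterization. Such families are essentially the upper level sets of the function one is looking for, so these criteria do not identify the features of an order that prevent the function from existing.

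Here, we identify those features for preorders that are $G_\delta$ subsets of $X\times X$, where $X$ is a Polish space. There are exactly two, and both are obtained by replacing each real number by a pair of points, which are either ordered or incomparable. These two orders are known counterexamples \cite{Debreu,HBG2}. Theorem \ref{main} says that every counterexample in the class contains one of them. The theorem on countable multi-utilities in \cite{HBG} amounts to one instance of this statement, namely the product order on $\R^\N$.

We state Theorem \ref{main} in Section \ref{sec:doubled}. In Section \ref{sec:borel} we prove a dichotomy for Borel monotones on analytic preorders. In Section \ref{sec:proof} we use it to prove the theorem, and show that $G_\delta$ cannot be replaced by $F_\sigma$. Section \ref{sec:semi} turns the theorem into a finite test for semialgebraic preorders. We begin with an example from quantum information in which countable multi-utilities are not available.

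\section{Example: the trumping preorder}\label{sec:example}

Let $\mathbb P_n$ be the set of probability vectors with $n$ entries. A vector $q$ \emph{majorizes} $p$ if, for each $k$, the sum of the $k$ largest entries of $q$ is at least the corresponding sum for $p$. \emph{Trumping} is the preorder
\[
p\preceq_T q\iff q\otimes r\text{ majorizes }p\otimes r\text{ for some finite probability vector }r .
\]
It describes the transformations of pure entangled states that are possible with a catalyst, and it was characterized by Turgut \cite{Turgut} and Klimesh \cite{Klimesh} through a continuum of strict inequalities. Whether it has an injective monotone is left open in \cite[Section 7]{HBG}, because no countable multi-utility was known. It turns out that, in general, there is none.

\begin{proposition}\label{trumping}~
\begin{enumerate}[label=(\roman*)]
\item $(\mathbb P_n,\preceq_T)$ has a Borel injective monotone for every $n$.
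\item If $n\ge4$, then $(\mathbb P_n,\preceq_T)$ has no countable multi-utility.
\item On the vectors with positive entries, $\preceq_T$ is a $G_\delta$ relation.
\end{enumerate}
\end{proposition}

A direct proof is given in Appendix \ref{app:trumping}. The strictness of the inequalities is responsible for $(ii)$. Strict inequalities often lead to relations that are not closed but are still $G_\delta$, that is, countable intersections of open sets. This is the class we study.

\section{Doubled chains}\label{sec:doubled}

A \emph{chain} is a subset of $X$ whose elements are pairwise comparable. We say $X$ \emph{contains a copy} of a partial order $P$ if there is a map $e:P\to X$ with $a\preceq b\iff e(a)\preceq e(b)$. No regularity is required of $e$. A set $U\subseteq X$ is \emph{increasing} if $x\in U$ and $x\preceq y$ imply $y\in U$. For $A\subseteq X$, put
\[
i(A):=\{y\mid a\preceq y\text{ for some }a\in A\},\quad d(A):=\{y\mid y\preceq a\text{ for some }a\in A\}.
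\]
The sets $i(\{x\})$ are the \emph{upper contour sets}.

We write pairs in $X\times X$ as $p=(p^0,p^1)$. A function $u$ \emph{distinguishes} $p$ if $u(p^0)\ne u(p^1)$, and a set distinguishes $p$ if it contains exactly one of $p^0,p^1$. Thus a monotone is injective, respectively strict, if and only if it distinguishes every pair in
\[
\Zi:=\{p\mid p^0\not\sim p^1\},\qquad\text{respectively}\qquad \Zs:=\{p\mid p^0\prec p^1\}.
\]

\begin{definition}[Doubled chains]
A \emph{doubled chain} is a family $(p_t)_{t\in T}$ in $\Zi$, indexed by a totally ordered set, such that $p_s^i\prec p_t^j$ for all $s<t$ and all $i,j\in\{0,1\}$.

The \emph{twin line} $W$ is $\R\times\{0,1\}$, partially ordered by $(s,i)\prec(t,j)$ if and only if $s<t$. The \emph{split line} $L$ is obtained from $W$ by adding the relations $(t,0)\prec(t,1)$ for all $t\in\R$.
\end{definition}

The split line is the core of Debreu's lexicographic example \cite{Debreu}. With an interval in place of $\R$, the two orders are those of \cite[Propositions 2 and 3]{HBG2}. The classical argument applies to both.

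\begin{lemma}\label{easy}
If a monotone distinguishes all pairs of a doubled chain $(p_t)_{t\in T}$, then $T$ is countable. In particular, $L$ has no strict monotone and $W$ has no injective monotone.
\end{lemma}

\begin{proof}
If $u$ is such a monotone, the open intervals with endpoints $u(p_t^0)$ and $u(p_t^1)$ are nonempty and pairwise disjoint.
\end{proof}

A \emph{Polish space} is a separable, completely metrizable space. We call a preorder on such a space $X$ closed, $G_\delta$, $F_\sigma$, Borel or analytic if it is so as a subset of $X\times X$. We use \cite{Kechris} for standard descriptive set theory.

\begin{definition}[Potentially $G_\delta$ preorders]
A preorder on a Polish space $X$ is \emph{potentially $G_\delta$} if it is $G_\delta$ with respect to some Polish topology on $X$ that contains the given one.
\end{definition}

Such a refinement changes neither the Borel nor the analytic sets, so these preorders are Borel. The following lemma, proved in Appendix \ref{app:classes}, shows the extent of the class.

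\begin{lemma}\label{classes}
The following preorders on Polish spaces are potentially $G_\delta$:
\begin{enumerate}[label=(\roman*)]
\item closed preorders, and semialgebraic preorders on semialgebraic sets;
\item Borel preorders all of whose upper contour sets are $G_\delta$;
\item Borel total preorders.
\end{enumerate}
\end{lemma}

We can now state the main result.

\begin{theorem}\label{main}
Let $\preceq$ be a potentially $G_\delta$ preorder on a Polish space $X$.
\begin{enumerate}[label=(\alph*)]
\item The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item There exists an injective monotone.
\item There exists a Borel injective monotone.
\item $X$ contains no copy of $L$ and no copy of $W$.
\item Every union of two chains in $X$ has an injective monotone.
\end{enumerate}
\item The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item There exists a strict monotone.
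\item There exists a Borel strict monotone.
\item $X$ contains no copy of $L$.
\item Every chain in $X$ has a utility function.
\end{enumerate}
\end{enumerate}
\end{theorem}

Neither order can be omitted in $(a)$. Both are semialgebraic, $L$ contains no copy of $W$ because it is total, and $W$ contains no copy of $L$ because it has the strict monotone $(t,i)\mapsto t$.

To compare with \cite{HBG}, note first that a closed preorder on a Polish space has no uncountable doubled chain. Indeed, for each set $V$ in a countable base of $X\times X$, at most one $t$ is the largest index with $p_t\in V$. If $T$ is uncountable, some $p_t$ is therefore a limit of pairs $p_s$ with $s>t$, and closedness gives $p_t^0\sim p_t^1$, a contradiction. So the product order on $\R^\N$ satisfies $(a)(iii)$. A countable multi-utility on an arbitrary preordered space is a map $e:X\to\R^\N$ with $x\preceq y\iff e(x)\le e(y)$. Composing $e$ with an injective monotone of $\R^\N$ gives \cite[Proposition 5]{HBG}, with no topology on $X$.

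The theorem also explains the example in \cite[Proposition 8]{HBG}, which has an injective monotone and no countable multi-utility. That order is semialgebraic and its chains have at most two elements. By Theorem \ref{main}, every potentially $G_\delta$ preorder whose chains are countable has a Borel injective monotone.

\section{Relating monotones to Borel increasing sets}\label{sec:borel}

In this section, $\preceq$ is any analytic preorder on a Polish space $X$. Call $S\subseteq X\times X$ \emph{small} if there is a countable family of Borel increasing sets such that each pair in $S$ is distinguished by one of them. Subsets and countable unions of small sets are small. The following is the construction of \cite[Lemmas 1 and 3]{HBG} in its Borel form, as in \cite{CM}.

\begin{lemma}\label{series}
A set $S$ is small if and only if some Borel monotone distinguishes every pair in $S$.
\end{lemma}

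\begin{proof}
Given the sets $(U_n)_{n\ge0}$, take $u:=\sum_n3^{-n}\chi_{U_n}$. Since $3^{-m}>\sum_{n>m}3^{-n}$, this Borel monotone distinguishes every pair that some $U_n$ distinguishes. Given $u$, take the sets $u^{-1}((c,\infty))$ with $c\in\Q$.
\end{proof}

An increasing set can distinguish a pair in two ways, and we keep track of both. For $i\in\{0,1\}$ and an increasing set $U$, define
\[
p\to_i q\ :\iff\ p^i\preceq q^{1-i},\qquad B_{U,i}:=\{p\mid p^i\in U,\ p^{1-i}\notin U\}.
\]
Because $U$ is increasing,
\begin{equation}\label{indep}
\text{there are no }p,q\in B_{U,i}\text{ with }p\to_i q .
\end{equation}
A standard separation argument gives a converse.

\begin{lemma}\label{separation}
Let $S\subseteq X\times X$ be analytic and $i\in\{0,1\}$. If there are no $p,q\in S$, equal or not, with $p\to_i q$, then $S$ is small.
\end{lemma}

\begin{proof}
The sets $A:=\{p^i\mid p\in S\}$ and $D:=d(\{q^{1-i}\mid q\in S\})$ are analytic and disjoint. If $E$ is analytic and disjoint from $D$, then so is $i(E)$. By Lusin's separation theorem \cite[14.7]{Kechris}, we can thus choose Borel sets $U_n$, disjoint from $D$, with $A\subseteq U_0$ and $i(U_n)\subseteq U_{n+1}$. Their union is a Borel increasing set that distinguishes all pairs in $S$.
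\end{proof}

Let $\Can:=\{0,1\}^\N$, with the product topology and the lexicographic order. We write $vw$ for concatenation, $\alpha|n$ for the first $n$ digits of $\alpha$, and $[v]$ for the set of sequences that begin with the word $v$. Fix words $s_n\in\{0,1\}^n$ such that every binary word is extended by some $s_n$ with $n$ even and by some $s_n$ with $n$ odd. For instance, list all words by increasing length, starting at $k=0$, and pad the $k$-th with zeros to get $s_{2k}$ and $s_{2k+1}$.

\begin{proposition}\label{dichotomy}
Let $\preceq$ be an analytic preorder on a Polish space $X$, and let $Z\subseteq X\times X$ be analytic. Exactly one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item Some Borel monotone distinguishes every pair in $Z$.
\item There is a continuous map $\varphi=(\varphi^0,\varphi^1):\Can\to Z$ such that
\begin{equation}\label{pattern}
\varphi^i(s_n0z)\preceq\varphi^{1-i}(s_n1z)\qquad\text{for all }n\in\N,\ z\in\Can,\ i=n\bmod2 .
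\end{equation}
\end{enumerate}
\end{proposition}

This is a version, for the two relations $\to_0$ and $\to_1$, of the $G_0$ dichotomy of Kechris, Solecki and Todorcevic \cite{KST}. The proof adapts the classical argument of Miller \cite{Miller}, in the streamlined form due to Bernshteyn \cite{Bernshteyn}.

\begin{proof}
Suppose both statements hold. By Lemma \ref{series}, countably many Borel sets $\varphi^{-1}(B_{U,i})$ cover $\Can$, so one of them is comeager in some $[v]$. Choose $n\equiv i\pmod 2$ such that $s_n$ extends $v$. For comeagerly many $z$, both $s_n0z$ and $s_n1z$ lie in that set. Then \eqref{pattern} contradicts \eqref{indep}.

Now suppose $(i)$ fails, so that $Z$ is not small. Fix continuous surjections $g$ from $\N^\N$ onto $Z$ and $h$ from $\N^\N$ onto the graph of $\preceq$. An \emph{$n$-configuration} $c$ consists of points $c_v\in\N^\N$ for $v\in\{0,1\}^n$, and points $c_{k,w}\in\N^\N$ for $k<n$ and $w\in\{0,1\}^{n-k-1}$, such that
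\begin{equation}\label{config}
h(c_{k,w})=\big(g(c_{s_k0w})^i,\ g(c_{s_k1w})^{1-i}\big),\qquad i=k\bmod2 .
\end{equation}
The $n$-configurations form a closed subset $H_n$ of a finite power of $\N^\N$. Each $c\in H_{n+1}$ has two \emph{halves} $c^{(0)},c^{(1)}\in H_n$, given by $c^{(j)}_v:=c_{vj}$ and $c^{(j)}_{k,w}:=c_{k,wj}$. Conversely, if $a,b\in H_n$ satisfy $g(a_{s_n})\to_i g(b_{s_n})$ for $i=n\bmod 2$, then they are the halves of some $c\in H_{n+1}$: the one remaining coordinate $c_{n,\emptyset}$ can be chosen because $h$ is onto.

Call $K\subseteq H_n$ \emph{negligible} if there is a countable family $\mathcal U$ of Borel increasing sets such that, for every $c\in K$, some member of $\mathcal U$ distinguishes some pair $g(c_v)$. Countable unions of negligible sets are negligible, and $H_0$ is not negligible.

We claim that if $K\subseteq H_n$ is Borel and not negligible, then the Borel set
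\[
K^+:=\{c\in H_{n+1}\mid c^{(0)},c^{(1)}\in K\}
\]
is not negligible. Suppose $\mathcal U$ witnesses the contrary. Let $K'$ be the Borel set of those $a\in K$ for which no $g(a_v)$ is distinguished by a member of $\mathcal U$. The analytic set $\{g(a_{s_n})\mid a\in K'\}$ is not small, since otherwise a family witnessing this, together with $\mathcal U$, would make $K$ negligible. By Lemma \ref{separation}, there are $a,b\in K'$ with $g(a_{s_n})\to_i g(b_{s_n})$ for $i=n\bmod2$. They are the halves of some $c\in K^+$, and no member of $\mathcal U$ distinguishes any $g(c_v)$. This contradiction proves the claim.

Starting from $K_0:=H_0$, choose non-negligible Borel sets $K_{n+1}\subseteq K_n^+$ on which the first $n+1$ digits of every coordinate are constant. This is possible because fixing those digits divides $K_n^+$ into countably many Borel pieces. Pick $c^n\in K_n$. If $m\ge n$ and $t\in\{0,1\}^{m-n}$, taking halves repeatedly shows that $c^m_{vt}$ has the same first $n$ digits as $c^n_v$, and that $c^m_{k,wt}$ has the same first $n$ digits as $c^n_{k,w}$. Hence the limits
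\[
\psi(\alpha):=\lim_n c^n_{\alpha|n},\qquad \eta(k,z):=\lim_n c^n_{k,\,z|(n-k-1)}
\]
exist, and $\psi$ is continuous. Put $\varphi:=g\circ\psi$. Passing to the limit in \eqref{config} gives $h(\eta(k,z))=(\varphi^i(s_k0z),\varphi^{1-i}(s_k1z))$ for $i=k\bmod 2$, which implies \eqref{pattern}.
\end{proof}

With $Z=\Zi$ or $Z=\Zs$, Proposition \ref{dichotomy} characterizes the existence of \emph{Borel} injective or strict monotones for every Borel preorder. Alternative $(ii)$ does not by itself exclude non-measurable ones, as Proposition \ref{sharp}$(ii)$ will show.

\section{Relating monotones to doubled chains}\label{sec:proof}

Condition \eqref{pattern} and its transitive consequences only compare values of $\varphi$ at sequences that differ in finitely many digits. The main step towards Theorem \ref{main} is that, for a $G_\delta$ preorder, these sparse comparisons force all comparisons along a Cantor set.

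\begin{proposition}\label{cantor}
Let $\preceq$ be a potentially $G_\delta$ preorder on a Polish space $X$, and let $Z\subseteq\Zi$ be analytic. Exactly one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item Some Borel monotone distinguishes every pair in $Z$.
\item There is a doubled chain $(p_\alpha)_{\alpha\in\Can}$ in $Z$ such that $\alpha\mapsto p_\alpha$ is continuous.
\end{enumerate}
In case $(ii)$, no monotone, Borel or not, distinguishes every pair in $Z$.
\end{proposition}

We need a combinatorial lemma. Given $\varphi$ satisfying \eqref{pattern}, a \emph{ladder} is a finite sequence $(v_1,\varepsilon_1),\dots,(v_m,\varepsilon_m)$ of binary words $v_r$ with \emph{signs} $\varepsilon_r\in\{0,1\}$ such that
\begin{equation}\label{ladder}
\varphi^{\varepsilon_1}(v_1z)\preceq\varphi^{\varepsilon_2}(v_2z)\preceq\dots\preceq\varphi^{\varepsilon_m}(v_mz)\qquad\text{for all }z\in\Can .
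\end{equation}
Appending the same word to all $v_r$ gives a ladder. By transitivity, so does deleting entries.

\begin{lemma}\label{moves}
Let $(v,\varepsilon)$ be an entry of a ladder. After suitably extending the words of the other entries, without changing their signs, we can obtain a ladder by either of the following operations.
\begin{enumerate}[label=(\roman*)]
\item \emph{Splitting:} replace $(v,\varepsilon)$ by two consecutive entries whose words properly extend $v$.
\item \emph{Flipping:} replace $(v,\varepsilon)$ by one entry of sign $1-\varepsilon$ whose word extends $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $w$ with $vw=s_n$ for some $n\equiv\varepsilon$, and then $w'$ with $vw1w'=s_{n'}$ for some $n'\equiv1-\varepsilon\pmod2$. Put
\[
t_0:=w0w'0,\qquad t_1:=w1w'0,\qquad t_2:=w1w'1 .
\]
Applying \eqref{pattern} at $n$ and at $n'$, we get, for every $z$,
\[
\varphi^\varepsilon(vt_0z)\preceq\varphi^{1-\varepsilon}(vt_1z)\preceq\varphi^\varepsilon(vt_2z).
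\]
Replace $(v,\varepsilon)$ by the three entries $(vt_0,\varepsilon),(vt_1,1-\varepsilon),(vt_2,\varepsilon)$. Append $t_0$ to all earlier words and $t_2$ to all later ones. The result is a ladder, by \eqref{ladder} applied to $t_0z$ and to $t_2z$. Deleting the middle one of the three new entries gives $(i)$, and deleting the outer two gives $(ii)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cantor}]
The last assertion follows from Lemma \ref{easy}, and it shows that the alternatives are exclusive. Assume $(i)$ fails. We may refine the topology so that $\preceq$ is $G_\delta$, since a map into $X$ that is continuous for the finer topology is continuous for the original one. Take $\varphi$ from Proposition \ref{dichotomy}. For $i,j\in\{0,1\}$, the set
\[
R^{ij}:=\{(\alpha,\beta)\in\Can\times\Can\mid\varphi^i(\alpha)\preceq\varphi^j(\beta)\}
\]
is $G_\delta$. Write it as the intersection of a decreasing sequence of open sets $O^{ij}_n$.

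We construct ladders $\Lambda_n$ whose entries are indexed by $\sigma\in\{0,1\}^n$ in lexicographic order. Their words $v_\sigma$ will be such that $v_{\sigma0}$ and $v_{\sigma1}$ properly extend $v_\sigma$, and
\begin{equation}\label{boxes}
[v_\sigma]\times[v_\tau]\subseteq O^{ij}_n\qquad\text{for all }\sigma<\tau\text{ in }\{0,1\}^n\text{ and all }i,j\in\{0,1\}.
\end{equation}
Let $\Lambda_0$ be the single entry $(\emptyset,0)$. Given $\Lambda_{n-1}$, split each of its entries once. Then treat the finitely many quadruples $(\sigma,\tau,i,j)$ in \eqref{boxes} one after another, as follows. By at most two flips, give the entries with indices $\sigma$ and $\tau$ the signs $i$ and $j$. If $v$ and $v'$ are their current words, then $(v000\cdots,v'000\cdots)\in R^{ij}$ by \eqref{ladder}. Since $O^{ij}_n$ is open, there is $k$ with $[v0^k]\times[v'0^k]\subseteq O^{ij}_n$. Append $0^k$ to all words. Later steps may change signs, but they only extend words, so this inclusion persists. After the last quadruple we have $\Lambda_n$.

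Let $\pi(\alpha)$ be the sequence that extends $v_{\alpha|n}$ for all $n$. The map $\pi:\Can\to\Can$ is continuous. If $\alpha<\beta$, then $\alpha|n<\beta|n$ for all large $n$, so \eqref{boxes} gives $(\pi(\alpha),\pi(\beta))\in R^{ij}$. Thus $b:=\varphi\circ\pi$ maps $\Can$ continuously into $Z$, and
\[
b^i(\alpha)\preceq b^j(\beta)\qquad\text{for all }\alpha<\beta\text{ and all }i,j .
\]
This relation is strict whenever there is $\gamma$ with $\alpha<\gamma<\beta$. Otherwise $b^0(\gamma)$ and $b^1(\gamma)$ would both lie between the equivalent points $b^i(\alpha)$ and $b^j(\beta)$, contradicting $b(\gamma)\in\Zi$.

The only pairs in $\Can$ with no point between them have the form $w0111\cdots<w1000\cdots$. The map $\theta(\alpha):=\alpha_001\alpha_101\alpha_201\cdots$ is continuous and strictly increasing, and none of its values is eventually constant. Hence $p_\alpha:=b(\theta(\alpha))$ is the required doubled chain.
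\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In both parts, $(ii)$ implies $(i)$. Also $(i)$ implies $(iv)$ by restriction, since a strict monotone on a chain is a utility function. As $L$ is a chain and $W$ is a union of two chains, $(iv)$ implies $(iii)$ by Lemma \ref{easy}.

Suppose $(ii)$ fails. Apply Proposition \ref{cantor} to the Borel set $\Zi$ in part $(a)$, and to $\Zs$ in part $(b)$. Divide $\Can$ into three Borel sets, according to whether $p^0_\alpha\prec p^1_\alpha$, or $p^1_\alpha\prec p^0_\alpha$, or the two points are incomparable. One of these sets is uncountable, so it contains a nonempty perfect set $P$ \cite[13.6]{Kechris}. Following the branching nodes of the tree of $P$ gives a strictly increasing map $\Can\to P$. Moreover, if $(q_n)$ enumerates $\Q$, then $t\mapsto(\chi_{(q_n,\infty)}(t))_n$ is a strictly increasing map $\R\to\Can$. We obtain a doubled chain indexed by $\R$ whose pairs are all of the same kind. It is a copy of $L$ in the first two cases and of $W$ in the third. In part $(b)$ only the first case occurs. So $(iii)$ fails.
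\end{proof}

The next proposition, proved in Appendix \ref{app:sharp}, marks the limits of Theorem \ref{main}.

\begin{proposition}\label{sharp}
Each of the following exists on some Polish space:
\begin{enumerate}[label=(\roman*)]
\item an $F_\sigma$ partial order whose chains are all countable and which has no strict monotone;
\item an $F_\sigma$ preorder with an injective monotone and no Borel injective monotone;
\item a $G_\delta$ partial order with a countable multi-utility and no countable multi-utility consisting of Borel functions.
\end{enumerate}
\end{proposition}

Countable preordered spaces have countable multi-utilities, and hence injective monotones. The first example therefore satisfies $(iii)$ and $(iv)$, but not $(i)$, in both parts of Theorem \ref{main}. The third shows that countable multi-utilities do not share the automatic measurability of strict and injective monotones.

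\section{Relating monotones to semialgebraic descriptions}\label{sec:semi}

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities. Even for a semialgebraic preorder, the existence of an injective monotone is a statement about arbitrary functions. Theorem \ref{main} allows us to replace it by a statement about finitely many real variables. For $S\subseteq X\times X$, let
\[
S':=\big\{p\in S\ \big|\ p\text{ lies in the closure of }\{q\in S\mid p\to_i q\}\text{ for both }i=0,1\big\},
\]
and let $S^{(k)}$ be the result of applying this operation $k$ times.

\begin{proposition}\label{semi}
Let $\preceq$ be a semialgebraic preorder on a semialgebraic set $X\subseteq\R^d$. There exists an injective monotone if and only if $\Zi^{(2d+1)}=\emptyset$, and a strict monotone if and only if $\Zs^{(2d+1)}=\emptyset$. Both questions are decidable from a description of $X$ and $\preceq$ with rational coefficients.
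\end{proposition}

The geometric part of the argument is the following lemma, proved in Appendix \ref{app:dimension}.

\begin{lemma}\label{dimension}
In the setting of Proposition \ref{semi}, let $S\subseteq\Zi$ be semialgebraic. If $S'$ is nonempty and $\dim S'=\dim S$, then $S$ is not small.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{semi}]
Let $Z$ be $\Zi$ or $\Zs$. Each $Z^{(k)}$ is defined by a first-order formula over the real field that can be computed from the description. By the Tarski--Seidenberg theorem, $Z^{(k)}$ is semialgebraic, and for rational coefficients its emptiness is decidable \cite{Tarski}.

For semialgebraic $S$, the set $S\setminus S'$ is covered by the countably many sets
\[
\{p\in S\cap V\mid\text{there is no }q\in S\cap V\text{ with }p\to_i q\},
\]
where $i\in\{0,1\}$ and $V$ is an open ball with rational center and radius. Each of them is small by Lemma \ref{separation}. So if $Z^{(2d+1)}=\emptyset$, then $Z$ is small, and Lemma \ref{series} gives the monotone.

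Otherwise, the $2d+2$ nested sets $Z^{(0)},\dots,Z^{(2d+1)}$ are nonempty and have dimensions in $\{0,\dots,2d\}$. Two consecutive ones have the same dimension, so $Z$ is not small by Lemma \ref{dimension}. There is then no Borel monotone of the required kind, and by Lemma \ref{classes} and Theorem \ref{main} there is none at all.
\end{proof}

For example, $\Zi'=\emptyset$ for every closed preorder, while in $L$ and $W$ the pairs $((t,0),(t,1))$ survive every step.

\section{Discussion}

For potentially $G_\delta$ preorders on Polish spaces, we have replaced the sufficient condition of \cite{HBG} by an exact one that mentions only the order.

\paragraph{Hierarchy of preordered spaces.} In \cite{HBG,HBG2}, the classes of preorders defined by the various monotones are separated by examples. Within the potentially $G_\delta$ preorders, two of those examples account for every separation of their kind. A preorder lacks strict monotones exactly when it contains $L$. A preorder with a strict monotone lacks injective monotones exactly when it contains $W$. Trumping on four or more outcomes is a physically motivated example of the next separation, between injective monotones and countable multi-utilities.

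\paragraph{Monotones and Borel orders.} The closest earlier result is due to Louveau \cite{Louveau}, building on Harrington, Marker and Shelah \cite{HMS}. A special case of his theorem says that a Borel \emph{total} order either embeds in a Borel way into $\Can$ or contains the lexicographic product $\Can\times\{0,1\}$. Theorem \ref{main} is therefore known for total orders, and its new content concerns preorders with incomparable elements. For these, Kanovei \cite{Kanovei} characterized the existence of Borel linear extensions, and Raghavan and Xiao \cite{RX} characterized countable Borel order dimension, using a relation on pairs of the same form as $\to_1$. Neither property requires real values, and $L$ and $W$ have both. The method of Proposition \ref{dichotomy} belongs to this line of work. The additional step here is Proposition \ref{cantor}, which passes from a sparse pattern to an induced suborder, and thereby from Borel functions to arbitrary ones.

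\paragraph{Real-valued linear extensions.} Covington and Miller \cite{CM} need linear extensions of a partial order that embed into $\R$ in a Borel way. For potentially $G_\delta$ partial orders, Theorem \ref{main} shows that these exist exactly when $L$ and $W$ are absent.

\paragraph{Open questions.} Proposition \ref{sharp} leaves open how to characterize the $F_\sigma$ preorders that have an injective monotone when no measurability is required. We also do not know whether the Borel monotones in Theorem \ref{main} can be taken of bounded Baire class when the preorder is $G_\delta$ in the given topology.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{trumping}}\label{app:trumping}

$(i)$ For $k=2,\dots,n$, the power sum $m_k(p):=\sum_jp_j^k$ is positive, increases under majorization, and satisfies $m_k(p\otimes r)=m_k(p)m_k(r)$. It is thus a monotone for $\preceq_T$. By Newton's identities, these sums determine $p\in\mathbb P_n$ up to a permutation, and permutations of a vector are equivalent. Hence the sets $m_k^{-1}((c,\infty))$, $c\in\Q$, distinguish all pairs in $\Zi$, and the series in Lemma \ref{series} is a Borel injective monotone.

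For the other two parts, let $p$ have positive entries and put
\[
F_\nu(p):=\frac{1}{\nu(\nu-1)}\log\Big(\frac1n\sum_j(np_j)^\nu\Big).
\]
The logarithm is smooth in $(\nu,p)$ and vanishes at $\nu=0$ and $\nu=1$, so $F$ extends to a jointly continuous function for all $\nu\in\R$. Turgut's theorem \cite[Theorem 1]{Turgut} states that, if $p$ and $q$ have positive entries and are not permutations of each other, then
\begin{equation}\label{turgut}
p\preceq_T q\iff F_\nu(p)<F_\nu(q)\text{ for all }\nu\in\R .
\end{equation}

$(iii)$ The pairs that are permutations of each other form a closed set. For each $N\in\N$, the condition that $F_\nu(p)<F_\nu(q)$ for all $|\nu|\le N$ is open. By \eqref{turgut}, the relation is a union of two $G_\delta$ sets.

$(ii)$ For $t\in(0,\frac12)$ and $\lambda\in[0,t]$, let
\begin{align*}
p_t&:=\tfrac1n(1+t,\,1+t,\,1-t,\,1-t,\,1,\dots,1),\\
q_{t,\lambda}&:=\tfrac1n(1+\tfrac54t,\,1+\lambda,\,1-\lambda,\,1-\tfrac54t,\,1,\dots,1).
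\end{align*}
Fix $t$. Choose $N\ge2$ such that $(1+\frac54t)^\nu>n(1+t)^\nu$ for $\nu\ge N$ and $(1-\frac54t)^\nu>n(1-t)^\nu$ for $\nu\le-N$. Then $F_\nu(p_t)<F_\nu(q_{t,\lambda})$ for all $|\nu|\ge N$ and all $\lambda$. The function
\[
G(\lambda):=\min_{|\nu|\le N}\big(F_\nu(q_{t,\lambda})-F_\nu(p_t)\big)
\]
is continuous. We have $G(t)>0$ by \eqref{turgut}, because $q_{t,t}$ majorizes $p_t$. Taking $\nu=2$ gives $G(0)<0$, because $2(\frac54t)^2<4t^2$. Choose $\lambda$ with $G(\lambda)=0$ and put $q_t:=q_{t,\lambda}$. Then $F_\nu(p_t)\le F_\nu(q_t)$ for all $\nu$, with equality for some $\nu$. The two vectors have different largest entries, so $p_t\not\preceq_T q_t$ by \eqref{turgut}.

If $s<t$, then $p_t$ majorizes $p_s$ and is not a permutation of it. Hence $F_\nu(p_s)<F_\nu(p_t)\le F_\nu(q_t)$ for all $\nu$, and so $p_s\preceq_T q_t$. Given a countable multi-utility, there would be a member $u$ and a rational $c$ with $u(q_t)<c<u(p_t)$ for uncountably many $t$. For two such parameters $s<t$ we get $c<u(p_s)\le u(q_t)<c$, a contradiction. \qed

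\subsection{Proof of Lemma \ref{classes}}\label{app:classes}

Countably many Borel sets can be made clopen, and a Borel map into a Polish space can be made continuous, by refining a Polish topology to another one \cite[Section 13]{Kechris}.

$(i)$ Closed sets are $G_\delta$. A semialgebraic set is a finite union of intersections of an open and a closed set, so it is $G_\delta$, and in particular Polish.

$(ii)$ By Saint Raymond's theorem \cite[35.45]{Kechris}, a Borel subset of $X\times X$ with $G_\delta$ sections is a countable intersection of Borel sets with open sections. By the Kunugui--Novikov theorem \cite[28.7]{Kechris}, each of the latter has the form $\bigcup_kB_k\times V_k$, with $B_k$ Borel and $V_k$ open. Make all the sets $B_k$ open.

$(iii)$ By \cite{HMS}, there are a countable ordinal $\xi$ and a Borel map $f:X\to\{0,1\}^\xi$ with $x\preceq y\iff f(x)\le_{\mathrm{lex}}f(y)$. The complement of $\le_{\mathrm{lex}}$ is a countable union of closed sets, one for each position of the first difference. Make $f$ continuous. \qed

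\subsection{Proof of Proposition \ref{sharp}}\label{app:sharp}

$(i)$ We adapt Kurepa's classical diagonal argument for well-ordered sets of reals under end extension. Let $X:=[0,1]^\N$, and write $\ran x$ for the set of values of $x$. The maps $f_k(n):=2^k(2n+1)-1$, $k\ge0$, are injective and their ranges partition $\N$. Let $M$ be the countable monoid they generate. Define $x\prec y$ if $x=y\circ f$ for some $f\in M$ and $\ran x$ is a proper initial segment of $\ran y$. This relation is irreflexive and transitive. For $f\in M$, the set $B_f:=\{y\mid y\circ f\prec y\}$ is Borel. Refine the topology so that all $B_f$ are closed. Then $\preceq$ is the union of the diagonal and the closed sets $\{(y\circ f,y)\mid y\in B_f\}$, so it is $F_\sigma$.

Each point has countably many predecessors. An uncountable chain would therefore contain a strictly increasing sequence $(x_\xi)_{\xi<\omega_1}$. Choosing an element of each $\ran x_{\xi+1}\setminus\ran x_\xi$ would give a strictly increasing $\omega_1$-sequence of reals, which is impossible.

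Suppose $u$ is a strict monotone. We may assume its values lie in $(0,1)$. Let $x_0$ be the zero sequence. For $0<\xi<\omega_1$, choose $x_\xi$ so that the sequences $x_\xi\circ f_k$, $k\ge0$, list exactly the $x_\eta$ and the constant sequences with value $u(x_\eta)$, for $\eta<\xi$, with repetitions allowed. By induction,
\[
\ran x_\xi=\{0\}\cup\{u(x_\eta)\mid\eta<\xi\}.
\]
If $(u(x_\eta))_{\eta<\xi}$ is strictly increasing, it follows that $x_\eta\prec x_\xi$, and hence $u(x_\eta)<u(x_\xi)$, for all $\eta<\xi$. So $(u(x_\xi))_{\xi<\omega_1}$ is strictly increasing, which is again impossible.

$(ii)$ This is Vitali's example. On $\R$, let $x\preceq y$ if $x-y\in\Q$. Sending each point to a chosen representative of its class is an injective monotone. A Borel monotone is invariant under rational translations, so it is constant on a comeager set \cite[8.46]{Kechris}, and such a set meets uncountably many classes.

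$(iii)$ On $\Can\times\{0,1\}$, let $(\alpha,0)\prec(\beta,1)$ if $\alpha$ and $\beta$ differ in exactly one digit, with no other strict relations. Differing in at most one digit is a closed condition and being distinct is an open one, so $\preceq$ is $G_\delta$.

Choose a representative of each class of eventually equal sequences. Divide $\Can$ into $P_0$ and $P_1$ by the parity of the number of digits in which a sequence differs from its representative. Two sequences in the same part never differ in exactly one digit. Suppose $(\alpha,j)\not\preceq y$, with $\alpha\in P_k$. For large $n$, the increasing set $i\big(([\alpha|n]\cap P_k)\times\{j\}\big)$ contains $(\alpha,j)$ and omits $y$. This is clear unless $j=0$ and $y=(\beta,1)$. In that case, either $\beta$ differs from $\alpha$ in at least two digits and we take $n$ beyond two of them, or $\beta=\alpha$ and we use the property of $P_k$. There are countably many such sets, and their indicator functions form a multi-utility.

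Given a countable Borel multi-utility, the Borel sets $\{\alpha\mid u(\alpha,1)<c<u(\alpha,0)\}$, with $u$ a member and $c\in\Q$, would cover $\Can$. One of them is comeager in some $[w]$, so it contains $\alpha=w0z$ and $\beta=w1z$ for some $z$. Then $c<u(\alpha,0)\le u(\beta,1)<c$, a contradiction. \qed

\subsection{Proof of Lemma \ref{dimension}}\label{app:dimension}

We use cell decomposition and the following standard facts \cite[Chapters 3, 4, 6 and 7]{vdD}. A nonempty semialgebraic set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$. Semialgebraic maps do not increase dimension, and on an open domain they are $C^1$ outside a relatively closed semialgebraic set of smaller dimension. A semialgebraic family of nonempty sets has a semialgebraic choice function.

Let $m:=\dim S$. If $m=0$, then $S$ is finite, so any $p\in S'$ satisfies $p\to_0p$ and $p\to_1p$. This means $p^0\sim p^1$, which is excluded. Hence $m\ge1$.

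Take an $m$-dimensional cell $D_0\subseteq S'$. Its intersection with the closure of $S\setminus D_0$ has dimension less than $m$. So $D_0$ contains a set $D$ that is open in $S$ and semialgebraically homeomorphic to $\R^m$. We identify $D$ with $\R^m$.

Suppose $S$ is small. By the Baire category theorem, there are a Borel increasing set $U$ and an index $i$ such that $B:=B_{U,i}\cap D$ is comeager in an open ball $V\subseteq\R^m$. Since $D\subseteq S'$ and $D$ is open in $S$, there is a semialgebraic map $f:(0,1)\times\R^m\to\R^m$ with
\[
p\to_i f(\varepsilon,p)\qquad\text{and}\qquad|f(\varepsilon,p)-p|<\varepsilon .
\]
The set $E$ of its discontinuities has dimension at most $m$. Thus $\overline E\cap(\{0\}\times\R^m)$, which is contained in $\overline E\setminus E$, has dimension less than $m$. Choose $a\in V$ with $(0,a)\notin\overline E$. For sufficiently small $r>0$, the map $F:=f(r/2,\cdot)$ is continuous on the closed ball $K$ of radius $r$ around $a$, and $K\cup F(K)\subseteq V$.

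If $|y-a|\le r/2$, then $p\mapsto y+p-F(p)$ maps $K$ continuously into itself. By Brouwer's theorem it has a fixed point, so $y\in F(K)$. Hence $F(K)$ has nonempty interior. The boundary of $K$ and the set where $F$ is not $C^1$ have images of dimension less than $m$. By Sard's theorem, there is therefore an interior point of $K$ near which $F$ is $C^1$ with invertible derivative. So $F$ maps some nonempty open set $V_1\subseteq V$ homeomorphically onto an open subset of $V$. Both $B$ and $F^{-1}(B)$ are comeager in $V_1$, so there is $p\in B$ with $F(p)\in B$. As $p\to_iF(p)$, this contradicts \eqref{indep}. \qed

\end{document}
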